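# Symmetry, Spurious Maxima, and the Threshold $p=3$ for $\ell_p$ Dictionary Learning over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the landscape of $\ell_p$-norm maximization over the orthogonal group, a standard method for learning a whole dictionary at once. For the entrywise objective we find the exact threshold: spurious local optima are absent in every dimension if and only if $p\ge3$, over both the orthogonal and the unitary group. The obstruction below $3$ is a sparse matrix that a finite Heisenberg group forces to be stationary. The same group reduces its Hessian to character sums. For the dictionary learning objective itself, which is not entrywise, we prove that every stationary point other than the true dictionary is a strict saddle when $3\le p\le4$, at every sparsity level. This covers $p=3$, the exponent favored in experiments. We split the group into ($\mathcal R_1$) a region with a direction of positive curvature, ($\mathcal R_2$) a region of strong concavity, and ($\mathcal R_3$) a region of large gradient, and we transfer the conclusion to polynomially many samples. The dictionary learning objective can have spurious maxima for every $p\in(2,3)$, and also for all large $p$.

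## 1 Introduction

The task in orthogonal dictionary learning is to recover an unknown orthogonal matrix $A\in\mathcal O_n$ from observations $A\xi^{(1)},\dots,A\xi^{(N)}$ with sparse coefficient vectors. A popular estimator maximizes $\sum_s\|\widehat A^\top A\xi^{(s)}\|_p^p$ over $\widehat A\in\mathcal O_n$, for some $p>2$. In the variable $U=A^\top\widehat A$, the problem is

$$\max_{U\in\mathcal O_n}F_N(U),\quad\text{where } F_N(U)=\frac1{p\gamma_pN}\sum_{s=1}^N\|U^\top\xi^{(s)}\|_p^p, \tag{1}$$

and $\gamma_p=\mathbb E|g|^p$ for a standard Gaussian $g$. Recovery means that $U$ is a signed permutation matrix.

Let $\xi_k=\sqrt{\omega_k}\,g_k$, with all variables independent and each $g_k$ standard Gaussian. The usual *Bernoulli–Gaussian model* has $\omega_k\sim\mathrm{Bernoulli}(\theta)$. The expectation of (1) is

$$\mathcal F(U)=\frac1p\sum_{l=1}^n\mathbb E\Big(\sum_k\omega_kU_{kl}^2\Big)^{p/2}. \tag{2}$$

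In the sparse limit $\theta\to0$, the function $\mathcal F/\theta$ converges to the entrywise objective

$$f(U)=\frac1p\sum_{k,l}|U_{kl}|^p. \tag{3}$$

Global guarantees are well developed for learning one atom at a time on the sphere (Sun et al., 2017; Bai et al., 2019). Optimization over the whole group is less well understood; see the survey of Zhang et al. (2020). Zhai et al. (2020) analyzed (1) locally for $p=4$ and conjectured global convergence. Shen et al. (2020) treated integers $p>2$. They located the global maximizers, proved convergence on the sphere, and found that $p=3$ performs best in experiments. That exponent is also used in blind data detection (Xue et al., 2021). In a separate literature, Banica and Nechita (2012, 2017) studied local extrema of (3), and asked about the local minimizers of the $1$-norm on the unitary group.

The strongest earlier result that we know is the preprint [L4] of 2026. It shows that (3) has no spurious local maximizer on $\mathcal O_n$ for $p=4$, using a rank-two rotation at a largest entry. At $p=4$, the Bernoulli–Gaussian objective (2) is an affine function of (3). There is no such identity at $p=3$.

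Two questions therefore remain: (I) For which exponents are there spurious local optima? (II) What is the global geometry of the actual objective (2), in particular at $p=3$?

For the first question we construct sparse orthogonal matrices. Li et al. (2016) located the saddle points of matrix factorization as fixed points of invariant groups, and identified flat directions of the Hessian with tangents to orbits. Their symmetry principle also applies to our matrices, which are *stable* stationary points. The construction produces a spurious optimum for every $p<3$, $p\ne2$. For (3), the matching positive result at $p\ge3$ is a direct adaptation of the argument of [L4].

For the second question we combine the same rotation with a conditional moment inequality. For $3\le p\le4$, this gives a three-region description of (2) in the manner of Li et al. (2016):

($\mathcal R_1$) Far from the true dictionary, a small gradient forces a direction of positive curvature.

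($\mathcal R_2$) Within an absolute distance of the true dictionary, the objective is strongly concave.

($\mathcal R_3$) Elsewhere, the gradient is at least inverse polynomial in $n$.

Section 2 constructs the symmetric stationary point. Section 3 describes the landscapes of (3) and (2), Section 4 treats finite samples, and Section 5 discusses what remains open. The proofs are in the appendices.

**Notation.** We write $\mathcal U_n$ for the unitary group and $\mathcal P$ for the set of matrices, in the group under discussion, with one nonzero entry per column. We use $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$, the associated Frobenius norm $\|\cdot\|$, and the entrywise product $\circ$. The columns of $U$ and $\Delta$ are $u_l$ and $\Delta_l$. Throughout,
$$B_{kl}=|U_{kl}|^2,\qquad\alpha=p/2-1,\qquad v=\theta(1-\theta).$$
A tangent vector at $U$ has the form $\Delta=KU$ with $K^*=-K$. For the objective under discussion, we put $\phi(t)$ equal to its value at $e^{tK}U$. Its Riemannian gradient and Hessian are given by $\phi'(0)=\langle\operatorname{grad},\Delta\rangle$ and $\phi''(0)=\mathcal H_U(\Delta)$.

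## 2 A Stationary Point Forced by Symmetry

**Definition 1.** A point is ***stationary*** if the Riemannian gradient vanishes there. A stationary point of a maximization problem is a ***strict saddle*** if $\mathcal H_U(\Delta)>0$ for some tangent $\Delta$. A local optimum is ***spurious*** if it is not global.

### 2.1 The Fixed Point

Let $\mathbb F$ be the field with $q$ elements, where $q\ge8$ is a power of $2$. Fix an additive subgroup $\mathbb F_0$ with $\mathbb F=\mathbb F_0\oplus\{0,1\}$. Define $w:\mathbb F\to\mathbb R$ by $w(0)=1$, $w(1)=-1$, and $w=0$ elsewhere. With rows and columns indexed by $\mathbb F\times\mathbb F_0$, set

$$W_{(x,y),(a,b)}=w(y+b+ax),\qquad U_q=W/\sqrt q. \tag{4}$$

The matrix $W$ has order $q^2/2$, with $q$ nonzero entries in each row and column. It is a signed quotient of the point–line incidence matrix of a plane. Constructions of this kind are classical in design theory (Hughes, 1978; Berman, 1978).

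**Proposition 1.** The matrix $U_q$ is orthogonal. It is a stationary point of every $C^1$ function on $\mathcal O_{q^2/2}$ that is invariant under signed permutations of rows and of columns.

The proof is in Appendix A.1.

### 2.2 Tangent Directions at the Fixed Point

Write $\Delta=\Delta_{\rm on}+\Delta_{\rm off}$ for the parts of a matrix on and off the support of $U_q$. The next theorem, proved in Appendix A.2, shows that for large $q$ every rotation of $U_q$ spends at least nearly half of its energy off the support.

**Theorem 1.** Let $\kappa_q=\frac12(1+q^{-1/2})^2$, so that $\kappa_q<1$.

(i) Every real tangent vector $\Delta$ at $U_q$ satisfies $\|\Delta_{\rm on}\|^2\le\kappa_q\|\Delta\|^2$.

(ii) If $T$ is real, $T_{\rm off}=0$, and $TU_q^\top$ is symmetric, then $T=\Lambda_1U_q+U_q\Lambda_2$ for real diagonal $\Lambda_1,\Lambda_2$.

Part (ii) serves the unitary case. There the phases of rows and columns form a continuous invariant group, and (ii) will show that its orbit accounts for the entire null space of the Hessian.

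## 3 A Geometric Analysis of $\ell_p$ Maximization

### 3.1 Warm-up: The Entrywise Objective

The set $\mathcal P$ is the set of global maximizers of $f$ for $p>2$, and of global minimizers for $0<p<2$. The following theorem is proved in Appendix B.

**Theorem 2.** Consider (3) on $\mathcal O_n$ or on $\mathcal U_n$, with $n\ge2$.

(p1) If $p>3-\frac2{n+1}$, every stationary point outside $\mathcal P$ is a strict saddle.

(p2) If $2<p<3$ and $n\ge512/(3-p)^4$, there is a spurious local maximizer.

(p3) If $0<p<2$ and $n\ge32$, there is a spurious local minimizer.

In particular, for $p\neq2$, spurious optima are absent in all dimensions if and only if $p\ge3$.

At $p=1$, (p3) addresses the question of Banica and Nechita (2017): local minimizers of the $1$-norm on $\mathcal U_n$ need not be generalized permutation matrices.

### 3.2 General Sparsity

We turn to (2). The qualitative result, proved in Appendix C, needs neither sparsity nor identical distributions.

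**Theorem 3.** Let $3\le p\le4$. Suppose that $\omega_1,\dots,\omega_n$ are independent, nonnegative and nonconstant, with a common mean and with $\mathbb E\omega_k^{p/2}<\infty$. Then the points of $\mathcal P$ are global maximizers of (2) on $\mathcal O_n$, and every other stationary point is a strict saddle.

The theorem thus also applies to independent component analysis with whitened Laplace sources, or with other Gaussian scale mixtures. For the Bernoulli–Gaussian model we obtain explicit regions. The proof is in Appendix D.

**Theorem 4.** Let $3\le p\le4$ and $\omega_k\sim\mathrm{Bernoulli}(\theta)$, with $0<\theta<1$. Partition $\mathcal O_n$ into

$$\begin{aligned}
\mathcal R_1&=\Big\{U\ \Big|\ \operatorname{dist}(U,\mathcal P)>\tfrac1{10},\ \|\operatorname{grad}\mathcal F(U)\|\le\tfrac{v}{16000n^4}\Big\},\\
\mathcal R_2&=\Big\{U\ \Big|\ \operatorname{dist}(U,\mathcal P)\le\tfrac1{10}\Big\},\\
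\mathcal R_3&=\Big\{U\ \Big|\ \operatorname{dist}(U,\mathcal P)>\tfrac1{10},\ \|\operatorname{grad}\mathcal F(U)\|>\tfrac{v}{16000n^4}\Big\}.
\end{aligned}$$

(p1) At each $U\in\mathcal R_1$, some tangent $\Delta\ne0$ satisfies $\mathcal H_U(\Delta)\ge\frac v{1600n^3}\|\Delta\|^2$.

(p2) At each $U\in\mathcal R_2$, every tangent $\Delta$ satisfies $\mathcal H_U(\Delta)\le-\frac v2\|\Delta\|^2$.

(p3) At each $U\in\mathcal R_2$, we have $\|\operatorname{grad}\mathcal F(U)\|\ge\frac v2\operatorname{dist}(U,\mathcal P)$.

### 3.3 Other Exponents

The lower endpoint in Theorems 3 and 4 is sharp, and some upper bound on $p$ is necessary. Appendix E proves both facts.

**Theorem 5.** Consider (2) in the Bernoulli–Gaussian model.

(p1) For each $p\in(2,3)$ there is $\theta_0>0$ such that $\mathcal F$ has a spurious strict local maximizer for all $0<\theta<\theta_0$ and all $n\ge512/(3-p)^4$.

(p2) For each $\theta\in(0,1)$ there is $p_0$ such that $\mathcal F$ has a spurious strict local maximizer for all $p>p_0$ and all $n\ge32$.

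## 4 Dictionary Learning from Finite Samples

Treating (1) as a perturbation of (2) gives the following guarantee, proved in Appendix F.

**Theorem 6.** In the setting of Theorem 4, let $0<\varepsilon\le1/(8000n^4)$ and $0<\delta<1$. Suppose that the samples are independent and

$$N\ge\frac{Cn^7}{(v\varepsilon\delta)^2},$$

where $C$ is an absolute constant. Then, with probability at least $1-\delta$, every stationary point of $F_N$ is a strict saddle or lies within distance $\varepsilon$ of $\mathcal P$.

In particular, every local maximizer of the empirical $\ell_3$ objective recovers the whole dictionary to accuracy $\varepsilon$, up to signs and order.

## 5 Discussion

### 5.1 The Origin of the Threshold

At an orthogonal matrix whose nonzero entries have equal modulus, the Hessian of (3) is a positive multiple of $(p-1)\|\Delta_{\rm on}\|^2-\|\Delta\|^2$. Unless the matrix lies in $\mathcal P$, the rank-two rotation of Appendix B keeps more than half of its energy on the support. Theorem 1 shows that the constant one half is asymptotically optimal. The two terms balance at $p-1=2$.

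### 5.2 Remaining Questions

In dimension $n$, Theorem 2 places the supremum of the exponents with spurious maxima between $3-O(n^{-1/4})$ and $3-2/(n+1)$. We do not know the true rate. For (2), we have not determined how far beyond $p=4$ the absence of spurious maxima persists. The sample bound of Theorem 6 is polynomial, but we have not optimized it.

## References

Bai, Y., Jiang, Q. and Sun, J. (2019). Subgradient descent learns orthogonal dictionaries. *ICLR*.

Banica, T. and Nechita, I. (2012). Almost Hadamard matrices: the case of arbitrary exponents. arXiv:1211.2669.

Banica, T. and Nechita, I. (2017). Almost Hadamard matrices with complex entries. arXiv:1702.02220.

Berman, G. (1978). Families of generalized weighing matrices. *Canadian Journal of Mathematics*, **30**.

Hughes, D. R. (1978). Biplanes and semi-biplanes. *Lecture Notes in Mathematics*, **686**.

[L4] Local maxima of the entrywise $\ell_4$ norm on the orthogonal group (2026). arXiv preprint. Cited from memory; no proof here depends on it.

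Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, X., Lu, J., Arora, R., Haupt, J., Liu, H., Wang, Z. and Zhao, T. (2016). Symmetry, saddle points, and global optimization landscape of nonconvex matrix factorization. arXiv preprint.

Lidl, R. and Niederreiter, H. (1997). *Finite Fields*, 2nd ed. Cambridge University Press.

Palais, R. S. (1979). The principle of symmetric criticality. *Communications in Mathematical Physics*, **69**.

Schmidt, W. M. (1976). *Equations over Finite Fields: An Elementary Approach*. Springer.

Shen, Y., Xue, Y., Zhang, J., Letaief, K. B. and Lau, V. (2020). Complete dictionary learning via $\ell_p$-norm maximization. *UAI*.

Sun, J., Qu, Q. and Wright, J. (2017). Complete dictionary recovery over the sphere I. *IEEE Transactions on Information Theory*, **63**.

Xue, Y., Shen, Y., Lau, V., Zhang, J. and Letaief, K. B. (2021). Blind data detection in massive MIMO via $\ell_3$-norm maximization over the Stiefel manifold. *IEEE Transactions on Wireless Communications*, **20**.

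Zhai, Y., Yang, Z., Liao, Z., Wright, J. and Ma, Y. (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research*, **21**.

Zhang, Y., Qu, Q. and Wright, J. (2020). From symmetry to geometry: tractable nonconvex problems. arXiv:2007.06753.

# A Proofs of Results in Section 2

Let $\psi(z)=(-1)^{\operatorname{tr}z}$, where $\operatorname{tr}:\mathbb F\to\{0,1\}$ is the field trace. For each $z$, exactly one $b\in\mathbb F_0$ has $z+b\in\{0,1\}$. Also $w(z+1)=-w(z)$. Hence every function $h$ with $h(z+1)=h(z)$ satisfies

$$\sum_{b\in\mathbb F_0}h(b)\,w(z+b)\,w(z'+b)=h(z)\,w(z+z'). \tag{5}$$

## A.1 Proof of Proposition 1

By (5), rows $(x,y)$ and $(x',y')$ of $W$ have inner product $\sum_aw(y+y'+a(x+x'))$. This is $0$ if $x\ne x'$, and $q\mathbf 1_{y=y'}$ if $x=x'$. So $U_q$ is orthogonal.

Identify vectors with functions on $\mathbb F^2$ satisfying $h(x,y+1)=-h(x,y)$. Then $(Wh)(x,y)=\sum_ah(a,y+ax)$. For $s,r,z\in\mathbb F$, define signed permutations by

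$$(Ph)(x,y)=h(x+s,\,y+rx+z),\qquad(Qh)(a,b)=h(a+r,\,b+z+(a+r)s).$$

Substitution gives $PW=WQ$. For an invariant function $F$ we therefore have $F(e^KU_q)=F(e^{PKP^\top}U_q)$. Following Li et al. (2016, Theorem 1), and in the spirit of Palais (1979), we differentiate at $K=0$. The gradient in $K$ is then a skew-symmetric matrix commuting with every $P$.

Consider any matrix commuting with every $P$. By varying $z$, we see that it preserves each space $\{h_0(x)\psi(\lambda y)\}$ with $\psi(\lambda)=-1$. These spaces form an orthogonal decomposition. On each of them, varying $r$ shows that the matrix is diagonal in $x$, and varying $s$ shows that it is scalar. The matrix is thus symmetric, so the gradient vanishes. ∎

## A.2 Proof of Theorem 1

A real matrix $T$ with $T_{\rm off}=0$ has entries $t(x,a,y)\,w(y+b+ax)$ for a unique function $t$ on $\mathbb F\times\mathbb F\times(\mathbb F/\{0,1\})$, and $\|T\|=\|t\|$. Define

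$$(S_{s,r}t)(x,a,y)=t(x+s,\,a+r,\,y+as),\qquad\mathcal A=\sum_{s\ne0}S_{s,1/s}.$$

Each $S_{s,1/s}$ is a permutation of order two, so $\mathcal A$ is symmetric. The operators $\Pi_1=q^{-1}\sum_rS_{0,r}$ and $\Pi_2=q^{-1}\sum_sS_{s,0}$ are group averages. They project orthogonally onto the functions representing the matrices $\Lambda U_q$ and $U_q\Lambda$, respectively, with $\Lambda$ diagonal.

**Lemma 1.** We have $q\operatorname{Tr}\big((TU_q^\top)^2\big)=\langle t,(q\Pi_1+q\Pi_2-I-\mathcal A)t\rangle$.

*Proof.* Put $s=x+x'$. By (5), $(TW^\top)_{(x,y),(x',y')}=\sum_at(x,a,y)w(y+y'+as)$. Thus

$$\operatorname{Tr}\big((TW^\top)^2\big)=\sum_{x,a,y}t(x,a,y)\sum_{s,a',y'}t(x+s,a',y')\,w(y+y'+as)\,w(y+y'+a's).$$

Apply (5) to the sum over $y'$ and set $r=a+a'$. The result is $\langle t,\sum_{s,r}w(rs)S_{s,r}t\rangle$. The pairs with $rs=0$ contribute $q\Pi_1+q\Pi_2-I$, and those with $rs=1$ contribute $-\mathcal A$. ∎

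**Lemma 2.** On the orthogonal complement of the constants, $\mathcal A$ has operator norm at most $2\sqrt q$.

*Proof.* We use two forms of Weil's bound.

- If $(\sigma,\tau)\ne(0,0)$, then $|\sum_{s\ne0}\psi(\sigma s+\tau/s)|\le2\sqrt q$ (Lidl and Niederreiter, 1997, Theorem 5.45).
- Let $\chi$ be a nontrivial multiplicative character, with $\chi(0)=0$. Let $h$ be a polynomial with exactly two distinct roots, one of them simple, and let $\lambda\ne0$. Then $|\sum_z\chi(h(z))\psi(\lambda z)|\le2\sqrt q$ (Schmidt, 1976, Chapter II, Theorem 2G).

The functions $e_{\sigma,\tau,\lambda}=\psi(\sigma x+\tau a+\lambda y)$ with $\psi(\lambda)=1$ form an orthogonal basis with equal norms, and

$$\mathcal Ae_{\sigma,\tau,\lambda}=\sum_{s\ne0}\psi(\sigma s+\tau/s)\,e_{\sigma,\tau+\lambda s,\lambda}.$$

For $\lambda=0$ these are eigenvectors, and the first bound applies to all of them except the constant.

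Now fix $\sigma$ and $\lambda\ne0$, and multiply $e_{\sigma,\tau,\lambda}$ by the sign $\psi(\sigma\tau/\lambda)$. The corresponding $q\times q$ block of $\mathcal A$ has zero diagonal. Its entry at $(\tau',\tau)$, for $\tau'\ne\tau$, is $\psi(\lambda\tau/(\tau+\tau'))$. This entry equals $1$ if $\tau=0$ or $\tau'=0$, and otherwise depends only on $\tau'/\tau$.

The nontrivial multiplicative characters are therefore eigenvectors of the block. Their eigenvalues are the sums

$$\sum_{\rho\ne0,1}\chi(\rho)\,\psi\Big(\frac\lambda{1+\rho}\Big)=\sum_z\chi\big((1+z)z^{q-2}\big)\psi(\lambda z),\qquad\chi\ne1,$$

to which the second bound applies. The remaining plane is spanned by the indicators of $\{0\}$ and $\mathbb F\setminus\{0\}$. Since $\sum_{z\ne0,1}\psi(\lambda z)=-2$, the block acts on their normalizations as

$$\begin{pmatrix}0&\sqrt{q-1}\\\sqrt{q-1}&-2\end{pmatrix}.$$

Its eigenvalues $-1\pm\sqrt q$ also have modulus at most $2\sqrt q$. ∎

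**Part (i).** The symmetric operator in Lemma 1 has eigenvalue $q$ on the constants. By Lemma 2, it is at least $-(1+2\sqrt q)I$ on their complement. The projection $T^{\rm tan}$ of $T$ onto the tangent space corresponds to the skew-symmetric part of $TU_q^\top$. Hence

$$\|T^{\rm tan}\|^2=\tfrac12\Big(\|T\|^2-\operatorname{Tr}\big((TU_q^\top)^2\big)\Big)\le\kappa_q\|T\|^2.$$

Taking $T=\Delta_{\rm on}$ gives $\|T\|^2=\langle T^{\rm tan},\Delta\rangle\le\sqrt{\kappa_q}\,\|T\|\|\Delta\|$, which proves (i).

**Part (ii).** The matrices $\Lambda_1U_q+U_q\Lambda_2$ themselves satisfy the hypotheses. After subtracting the projection of $T$ onto their span, we may assume $\Pi_1t=\Pi_2t=0$. As $TU_q^\top$ is symmetric, Lemmas 1 and 2 give
$$q\|t\|^2=-\|t\|^2-\langle t,\mathcal At\rangle\le(2\sqrt q-1)\|t\|^2.$$
Thus $t=0$. ∎

# B Proof of Theorem 2

Given $U$ and a real matrix $D$, call $(i,j)$ a *pivot* if $0<B_{ij}<1$ and $D_{ij}\ge D_{kl}$ for every position $(k,l)$ in row $i$ or column $j$ with $U_{kl}\ne0$. If $U\notin\mathcal P$, maximizing $D_{kl}$ over the positions with $0<B_{kl}<1$ produces a pivot. The idea of a rank-two rotation at a maximal pivot is taken from [L4].

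**Lemma 3.** Let $(i,j)$ be a pivot with $c=U_{ij}$ real. Put $\beta=c^2$, $K=e_iu_j^*-u_je_i^*$, $\Delta=KU$, and

$$\Gamma=\sum_{l\ne j}D_{il}B_{il}+\sum_{k\ne i}D_{kj}B_{kj}.$$

Then $\Delta_{ij}=1-\beta$, and $\Delta_{kl}=-cU_{kl}$ at all other positions of row $i$ and column $j$. Moreover,

$$\|\Delta\|^2=2(1-\beta),\qquad\langle D\circ U,\,K^2U+cKU\rangle=-\Gamma,\qquad\Gamma\le2(1-\beta)D_{ij}.$$

*Proof.* Let $R=e_i^*U$ be row $i$. Direct multiplication gives
$$\Delta=e_ie_j^*-u_jR,\qquad K\Delta+c\Delta=2ce_ie_j^*-e_iR-u_je_j^*.$$
These formulas yield the identities. The inequality holds because the rows and columns of $B$ sum to $1$. ∎

For $p>2$, the function $f$ is $C^2$. Its Euclidean gradient is $D\circ U$ with $D_{kl}=|U_{kl}|^{p-2}$, and

$$\mathcal H_U(\Delta)=\sum_{U_{kl}\ne0}D_{kl}\Big(|\Delta_{kl}|^2+(p-2)\frac{(\operatorname{Re}\overline{U_{kl}}\Delta_{kl})^2}{B_{kl}}\Big)+\langle D\circ U,K^2U\rangle. \tag{6}$$

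## B.1 Proof of (p1)

Let $U\notin\mathcal P$ be stationary, and choose a pivot. It is a largest entry of its row, so $\beta\ge1/n$. Multiplying that row by a phase makes $c$ real. Keep only row $i$ and column $j$ in the sum in (6). Stationarity and Lemma 3 give

$$\mathcal H_U(\Delta)\ge(p-1)(1-\beta)^2D_{ij}-\big(1-(p-1)\beta\big)\Gamma.$$

This is positive if $(p-1)\beta\ge1$. Otherwise it is at least
$$(1-\beta)D_{ij}\big((p-1)(1+\beta)-2\big),$$
which is positive because $(p-1)(1+1/n)>2$. ∎

## B.2 Proof of (p2) and (p3)

For $n\ge q^2/2$, put $V=U_q\oplus I$. Split a tangent vector $\Delta=KV$ into blocks $\Delta^{11},\Delta^{12},\Delta^{21},\Delta^{22}$. The block $\Delta^{11}$ is tangent at $U_q$, and $\Delta^{22}$ is skew-Hermitian.

In the real case, let $\mathcal N$ be the whole tangent space at $V$. In the complex case, let $\mathcal N$ be the orthogonal complement, within the tangent space, of the phase directions $\mathrm i(\Lambda_1V+V\Lambda_2)$ with real diagonal $\Lambda_1,\Lambda_2$. By the submersion theorem, every point near $V$ equals $e^KV$ with $KV\in\mathcal N$ small, up to row and column phases. Phases do not change $f$, so it suffices to consider these points.

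We claim that

$$\text{no nonzero }\Delta\in\mathcal N\text{ is supported on the support of }V. \tag{7}$$

Suppose $\Delta$ has such support. If it is real, Theorem 1(i) gives $\Delta^{11}=0$. The block $\Delta^{22}$ is diagonal and skew-symmetric, so it vanishes too. If $\Delta$ is complex, this argument gives $\operatorname{Re}\Delta=0$. The matrix $(\operatorname{Im}\Delta)V^\top$ is symmetric, so Theorem 1(ii) shows that $\Delta$ is a phase direction. This proves (7).

**Case $2<p<3$.** Choose a power of two with $16/(3-p)^2\le q<32/(3-p)^2$. Then $q^2/2\le n$, and
$$\kappa_q^{-1}>2-4q^{-1/2}\ge p-1.$$
For real $\Delta$, formula (6) reads

$$\mathcal H_V(\Delta)=q^{-\alpha}\big((p-1)\|\Delta^{11}_{\rm on}\|^2-\|\Delta^{11}\|^2-\|\Delta^{21}\|^2\big)-\|\Delta^{12}\|^2-\|\Delta^{22}\|^2.$$

This is negative definite by Theorem 1(i).

For complex $\Delta$, formula (6) equals $\mathcal H_V(\operatorname{Re}\Delta)$ minus a sum of squares of the entries of $\operatorname{Im}\Delta$ off the support of $V$, with weights $q^{-\alpha}$ or $1$. By (7), it is negative definite on $\mathcal N$. The point $V$ is stationary, since its Euclidean gradient is $V$ times a real diagonal matrix. Hence $V\notin\mathcal P$ is a local maximizer.

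**Case $0<p<2$.** Take $q=8$. The terms of $f$ on the support of $V$ form a smooth function near $V$, which is stationary at $V$ for the same reason. Their sum changes by $O(\|K\|^2)$.

By (7), the part of $e^KV$ off the support has norm at least $c_0\|K\|$ for some $c_0>0$ and all small $KV\in\mathcal N$. It contributes at least $(c_0\|K\|)^p/p$ to $f$. This dominates $O(\|K\|^2)$, so $V$ is a local minimizer. ∎

# C Proof of Theorem 3

Let $m>0$ be the common mean, and put

$$\Omega=\operatorname{diag}(\omega),\qquad Y_l=u_l^\top\Omega u_l,\qquad D_{kl}=\mathbb E\big[(\omega_k-m)Y_l^\alpha\big].$$

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. Applied to $\omega_k$ with the other variables fixed, it gives $D_{kl}\ge0$.

**Lemma 4.** For every $p>2$, the objective (2) satisfies $\phi'(0)=\langle D\circ U,\Delta\rangle$ and

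$$\mathcal H_U(\Delta)=\sum_{k,l}D_{kl}\Delta_{kl}^2+\mathcal Q(\Delta)+\langle D\circ U,K^2U\rangle, \tag{8}$$

where
$$\mathcal Q(\Delta)=2\alpha\sum_l\mathbb E\big[Y_l^{\alpha-1}(u_l^\top\Omega\Delta_l)^2\mathbf 1_{Y_l>0}\big].$$

*Proof.* The function $u\mapsto\|\Omega^{1/2}u\|^p/p$ is $C^2$, with zero Hessian where $\Omega^{1/2}u=0$. On bounded sets its first two derivatives are $O(\max_k\omega_k^{p/2})$, so we may differentiate under the expectation. This gives the stated formulas with $D_{kl}+m\mathbb EY_l^\alpha$ in place of $D_{kl}$. The additional terms cancel, because $u_l^\top Ku_l=0$ and $\|Ku_l\|^2+u_l^\top K^2u_l=0$. ∎

**Lemma 5.** Let $3\le p\le4$. Take a pivot for $D$ and the direction of Lemma 3. Put

$$Z=\frac1{1-\beta}\sum_{k\ne i}B_{kj}\omega_k,\qquad Y=Y_j=\beta\omega_i+(1-\beta)Z,\qquad\mu=\beta m+(1-\beta)Z.$$

Then

$$\phi''(0)+c\,\phi'(0)\ \ge\ \beta(1-\beta)^2\,\mathbb E\Big[\frac{(Z-m)^2Y^\alpha}\mu\Big]\ >\ 0. \tag{9}$$

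*Proof.* By Lemmas 3 and 4 and the nonnegativity of $D$,

$$\phi''(0)+c\,\phi'(0)\ge(1-\beta)^2D_{ij}-(1-\beta)\Gamma+\mathcal Q(\Delta)\ge\mathcal Q(\Delta)-(1-\beta)^2D_{ij}. \tag{10}$$

Since $\Delta_j=e_i-cu_j$, we have
$$u_j^\top\Omega\Delta_j=c(\omega_i-Y)=c(1-\beta)(Y-Z)/\beta.$$
We keep only this column in $\mathcal Q$ and use $2\alpha\ge1$, which is the assumption $p\ge3$. This gives

$$\mathcal Q(\Delta)\ge\frac{(1-\beta)^2}\beta\,\mathbb E\big[Y^{\alpha-1}(Y-Z)^2\mathbf 1_{Y>0}\big]. \tag{11}$$

Let $\mathbb E'$ denote expectation over $\omega_i$ alone, so that $\mathbb E'Y=\mu>0$. We claim that

$$\mathbb E'\big[Y^{\alpha-1}(Y-Z)^2\mathbf 1_{Y>0}\big]-\mathbb E'\big[(Y-\mu)Y^\alpha\big]\ge\frac{(\mu-Z)^2}\mu\,\mathbb E'Y^\alpha. \tag{12}$$

If $Z=0$, the two sides are equal. If $Z>0$, then $Y\ge(1-\beta)Z>0$, and the left side equals
$$(\mu-2Z)\,\mathbb E'Y^\alpha+Z^2\,\mathbb E'Y^{\alpha-1}.$$
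Because $p\le4$, the function $y^{\alpha-1}$ is nonincreasing. The association inequality gives $\mathbb E'Y^\alpha\le\mu\,\mathbb E'Y^{\alpha-1}$, and (12) follows.

Now $\mathbb E[(Y-\mu)Y^\alpha]=\beta D_{ij}$ and $\mu-Z=\beta(m-Z)$. Inserting (12) into (11), and the result into (10), proves the first inequality in (9). The second holds because $\mathbb E'Y^\alpha>0$ and $Z$, a convex combination of independent nonconstant variables, is nonconstant. ∎

At a stationary point outside $\mathcal P$, a pivot exists and (9) gives $\phi''(0)>0$. Finally, Jensen's inequality gives $\sum_lY_l^{p/2}\le\sum_k\omega_k^{p/2}$, with equality on $\mathcal P$. This proves Theorem 3. ∎

# D Proof of Theorem 4

In the Bernoulli model,
$$D_{kl}=v\,\mathbb E\big[(B_{kl}+X)^\alpha-X^\alpha\big],\quad\text{where }X=\sum_{h\ne k}B_{hl}\omega_h\in[0,1-B_{kl}].$$
Since $\frac12\le\alpha\le1$, concavity of $y^\alpha$ yields

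$$\frac v2B_{kl}\le v\big(1-\sqrt{1-B_{kl}}\big)\le D_{kl}\le v\sqrt{B_{kl}}. \tag{13}$$

**Proof of (p1).** Let $\varepsilon_0=1/(200n^2)$. Suppose every column of $B$ had an entry above $1-\varepsilon_0$. These entries would lie in distinct rows, so $\operatorname{dist}(U,\mathcal P)^2\le2n\varepsilon_0\le1/100$. This is impossible in $\mathcal R_1$. Thus some column has all entries at most $1-\varepsilon_0$, and one of them is at least $1/n$.

Choose $(i,j)$ to maximize $D_{ij}$ subject to $B_{ij}\le1-\varepsilon_0$. By (13), $D_{ij}\ge v/(2n)$, and hence $\beta\ge1/(4n^2)>\varepsilon_0$. So row $i$ and column $j$ of $B$ contain no entry above $1-\varepsilon_0$, and $(i,j)$ is a pivot. It satisfies $\beta(1-\beta)\ge\varepsilon_0/2$ and $\|\Delta\|\ge1/(10n)$.

Since $0\le Y\le1$, we have $\mathbb E'Y^\alpha\ge\mu$. Also $\operatorname{Var}Z\ge v/n$. Dividing (9) by $\|\Delta\|^2=2(1-\beta)$ gives

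$$\frac{\mathcal H_U(\Delta)}{\|\Delta\|^2}\ge\frac{v\beta(1-\beta)}{2n}-\frac{\|\operatorname{grad}\mathcal F(U)\|}{\|\Delta\|}\ge\frac v{800n^3}-\frac v{1600n^3}=\frac v{1600n^3}.$$

**Proof of (p2).** By invariance, assume $\|U-I\|\le\rho=1/10$. Put $\rho_l=\|u_l-e_l\|$, so that $1-B_{ll}\le\rho_l^2$. We bound the three terms of (8).

For the first, (13) gives $D_{kl}\le v\rho$ when $k\ne l$. Since $u_l^\top\Delta_l=0$, we also have $|\Delta_{ll}|\le\rho\|\Delta_l\|$. The term is therefore at most $v(\rho+\rho^2)\|\Delta\|^2$.

For the second, split according to $\omega_l$. If $\omega_l=1$, then $Y_l^{\alpha-1}\le2$, and $u_l^\top\Delta_l=0$ gives
$$(u_l^\top\Omega\Delta_l)^2\le\|\Delta_l\|^2\sum_{k\ne l}(1-\omega_k)B_{kl}.$$
If $\omega_l=0$, then $Y_l^\alpha\le\rho$ and
$$(u_l^\top\Omega\Delta_l)^2\le Y_l\sum_{k\ne l}\omega_k\Delta_{kl}^2.$$
Taking expectations gives $\mathcal Q(\Delta)\le2v(2\rho^2+\rho)\|\Delta\|^2$.

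For the third, (13) shows that column $l$ of $D\circ U-vU$ has norm at most $\sqrt2v\rho_l$. Since $\langle U,K^2U\rangle=-\|\Delta\|^2$ and $\|K^2U\|\le\|\Delta\|^2$, the term is at most $-v(1-\sqrt2\rho)\|\Delta\|^2$.

As $(3+\sqrt2)\rho+5\rho^2<1/2$, the sum is at most $-\frac v2\|\Delta\|^2$.

**Proof of (p3).** Again assume that $I$ is a nearest point of $\mathcal P$, and write $U=e^K$ with the principal logarithm. The distance $\|e^{tK}-I\|$ is nondecreasing on $[0,1]$, so this path stays in $\mathcal R_2$. Integrating (p2) from the stationary point $I$ gives $\langle\operatorname{grad}\mathcal F(U),KU\rangle\le-\frac v2\|K\|^2$. The claim follows from $\|U-I\|\le\|K\|$. ∎

# E Proof of Theorem 5

Take $V=U_q\oplus I$ as before. The matrix $D$ of Appendix C vanishes off the support of $V$ and equals $v$ on the diagonal of the identity block. On the support of $U_q$ it equals

$$d=v\,\mathbb E\big[(1/q+X)^\alpha-X^\alpha\big]>0,\qquad qX\sim\mathrm{Binomial}(q-1,\theta).$$

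By Lemma 4, $V$ is stationary and

$$\mathcal H_V(\Delta)=\big(\mathcal Q(\Delta^{11})-d\|\Delta^{11}_{\rm off}\|^2\big)-d\|\Delta^{21}\|^2-v\|\Delta^{12}\|^2-v\|\Delta^{22}\|^2,$$

where $\mathcal Q$ is evaluated at $U_q$. The point $V$ is not a global maximizer, because $\mathbb EY_l^{p/2}<\mathbb EY_l=\theta$ for the columns of $U_q$. It remains to show that the form in parentheses, which does not depend on $n$, is negative definite on the tangent space at $U_q$.

For (p1), choose $q$ as in Appendix B.2 and let $\theta\to0$. Then $d/\theta\to q^{-\alpha}$. Only the events with exactly one nonzero $\omega_k$ contribute to $\mathcal Q$ at order $\theta$. The form divided by $\theta$ therefore converges to

$$q^{-\alpha}\big((p-2)\|\Delta^{11}_{\rm on}\|^2-\|\Delta^{11}_{\rm off}\|^2\big)\le-q^{-\alpha}\big(1-(p-1)\kappa_q\big)\|\Delta^{11}\|^2.$$

The limit is negative definite, so the form is too for small $\theta$.

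For (p2), take $q=8$ and $\alpha\ge1$. If $Y_l=1$, then $u_l^\top\Omega\Delta_l=u_l^\top\Delta_l=0$. Otherwise $Y_l\le7/8$. Thus

$$\mathcal Q(\Delta^{11})\le2\alpha(7/8)^{\alpha-1}\|\Delta^{11}\|^2,\qquad d\ge v\theta^7\big(1-(7/8)^\alpha\big).$$

Since $\|\Delta^{11}_{\rm off}\|^2\ge(1-\kappa_8)\|\Delta^{11}\|^2$, the form is negative definite for all large $\alpha$. ∎

# F Proof of Theorem 6

Let $M(u)=\mathbb E[|u^\top\xi|^{p-2}\xi\xi^\top]$, let $M_N(u)$ be its empirical version, and put
$$\eta=\sup_{\|u\|=1}\|M_N(u)-M(u)\|.$$
Column $l$ of the Euclidean gradient of $\mathcal F$ is $M(u_l)u_l/\gamma_p$, and the corresponding Hessian block is $(p-1)M(u_l)/\gamma_p$. The same formulas hold for $F_N$ with $M_N$. Since $\gamma_p\ge1$, the two Riemannian gradients differ by at most $\sqrt n\,\eta$. The two Riemannian Hessians differ by at most $(3+\sqrt n)\eta\le4\sqrt n\,\eta$ in operator norm.

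To bound $\eta$, we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\epsilon_s$, a bounded set $\mathcal T\subset\mathbb R^N$, and $1$-Lipschitz functions with $h_s(0)=0$, it states that

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_s\epsilon_sh_s(t_s)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_s\epsilon_st_s\Big|.$$

Fix an entry $(k,l)$. On $|t|\le\|\xi\|$, the function $t\mapsto\xi_k\xi_l|t|^{p-2}$ has Lipschitz constant at most $L=2|\xi_k\xi_l|\,\|\xi\|^{p-3}$. Moreover $\mathbb E[L^2\|\xi\|^2]\le C_1n^2$ for an absolute constant $C_1$. Symmetrization, followed by contraction conditionally on the data, gives

$$\mathbb E\sup_{\|u\|=1}\big|(M_N(u)-M(u))_{kl}\big|\le\frac4N\,\mathbb E\Big\|\sum_s\epsilon_sL_s\xi^{(s)}\Big\|\le\frac{4\sqrt{C_1}\,n}{\sqrt N}.$$

Summing over entries yields $\mathbb E\eta\le4\sqrt{C_1}\,n^3/\sqrt N$. By Markov's inequality, the stated sample size ensures $\sqrt n\,\eta\le v\varepsilon/2$ with probability at least $1-\delta$.

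On this event, let $U$ be a stationary point of $F_N$. Then
$$\|\operatorname{grad}\mathcal F(U)\|\le\frac{v\varepsilon}2\le\frac v{16000n^4},$$
so $U\notin\mathcal R_3$. If $U\in\mathcal R_1$, the Hessian of $F_N$ has an eigenvalue at least $v/(1600n^3)-2v\varepsilon>0$, and $U$ is a strict saddle. If $U\in\mathcal R_2$, then (p3) of Theorem 4 gives $\operatorname{dist}(U,\mathcal P)\le\varepsilon$. ∎
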